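# Exponential Recovery Time of Long Bidirectional Platoons under Destabilizing Vehicle-Wise Gain Modification Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a platoon must be left alone between gain modification attacks. The followers are discrete-time double integrators with stabilizing nominal gains. The attacker sets each velocity gain separately, at every step, in an interval whose upper end is destabilizing and whose lower end is not too small.

For a bidirectional platoon with a large number $N$ of followers communicating at every step, the safe time between attacks of $\ell$ steps that is necessary and sufficient for consensus is of order $N^2\log(1+\rho^\ell/N^2)$, with an explicit $\rho>1$. Long platoons therefore need a safe time exponential in $\ell$. We also treat static and dynamic event triggers with a small threshold $\sigma$ relative to the velocity disagreement. A safe time of order $(\rho+C\sigma)^\ell$ then suffices for every $N$, and no such trigger works for every $N$ with less than order $(\rho-C\sigma)^\ell$.

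Two mitigation strategies are then examined. For a change of undirected topology, we find the gain threshold below which every attack is tolerated. Above it, we find the exact tolerable duty cycle for connected followers communicating at every step. For a change of controller, we consider identical linear finite-range controllers that use spacings but not absolute positions. If modifying the relative-velocity gain can destabilize the infinite string, then attacks of arbitrarily small duty cycle cause amplification exponential in $N$.

## 1 Introduction

The feedback gains of a platoon are a natural target for an adversary. Dadras et al. [2] showed that modifying them can destabilize the formation. Eslami and Yu [3] recently studied the transients caused by gain replacements that preserve stability. Nikoutadbir et al. [1] considered intermittent attacks on the velocity gains of an event-triggered platoon. They proposed conditions on attack duration and frequency, and a switch to a topology with a smaller largest eigenvalue when those conditions fail.

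Such conditions follow the attack model of De Persis and Tesi [4], which has also been used for consensus under denial of service [5] and scaling attacks [6]. As in the theory of switched systems with unstable modes [7], one balances a decay rate $\alpha$ against a growth rate $\gamma$. The resulting sufficient condition asks for a safe time proportional to the attack time.

In a bidirectional platoon, however, $\alpha$ is of order $N^{-2}$ [8], so this guarantee disappears as vehicles are added. The loss could be an artifact of the analysis, because the modes that decay slowly are not the modes that a high gain destabilizes. Known scaling limitations concern internal stability [9] and disturbance propagation [10–12] without gain attacks. They do not settle this question, and to our knowledge no sharp attack constraint uniform in $N$ is available.

This paper makes two main contributions. Firstly, we find that constraint for bidirectional platoons under Assumptions 1 and 2 below. A safe time independent of $N$ exists, but it is exponential in the attack length. With communication at every step and $N$ large, we determine it up to constant factors jointly in $N$ and $\ell$ (Theorems 1 and 2). No trigger in our class improves the base of the exponential by more than $O(\sigma)$ (Theorem 3). The attacker uses unequal gains to copy a slow wave into a fast one, amplifies the fast wave, and copies it back into the slow wave, where it survives the safe interval.

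Secondly, we determine what two kinds of mitigation achieve. For velocity gains of at least $\tfrac32\hat Tk_p$, the upper Schur bound used in [1] is also the threshold for arbitrary unequal, time-varying gains. Above it, with connected followers and no triggering errors, the classical fraction $\alpha/(\alpha+\gamma)$ is exact (Theorem 4). The loss of a size-independent duty cycle also extends, in the form of exponential string instability, to a broad class of linear finite-range controllers that the attack can destabilize (Theorem 5). This class includes asymmetric and time-headway designs.

Section 2 gives the model. Section 3 proves the recovery-time bounds, and Section 4 treats mitigation. Sections 5 and 6 contain examples and conclusions. Two lemmas are proved in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\operatorname{spr}$ is the spectral radius. Absolute values and inequalities of vectors are entrywise. Unless stated otherwise, the positive constants $c,C,c_j,C_j,\sigma_0,N_0$ depend only on the parameters $\kappa,a,d,b,\Lambda,\beta$ below. The values of $c$ and $C$ may change between lines. We write $f\asymp g$ if $cg\le f\le Cg$.

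## 2 Problem formulation and preliminaries

### 2.1 Graph Theory

There are $N$ followers on an undirected graph, each joined by a path to a leader moving at constant speed. Let $H$ be the follower Laplacian plus the diagonal pinning matrix. Its eigenvalues satisfy $0<\lambda_1\le\dots\le\lambda_N\le\Lambda$, where $\Lambda$ is a fixed bound. Let $\phi_1,\dots,\phi_N$ be orthonormal eigenvectors, and put $\psi=|\phi_N|$.

The bidirectional (BD) topology is the path with only its first follower pinned. For it we take $\Lambda=4$. With $\vartheta_i=\pi i/(2N+1)$,

$$
\lambda_k=4\sin^2\frac{(2k-1)\pi}{4N+2},\qquad
\phi_k(i)=\frac{2\sin((2k-1)\vartheta_i)}{\sqrt{2N+1}},\qquad
\psi_i=\frac{2\sin 2\vartheta_i}{\sqrt{2N+1}}.
$$

In particular, $\lambda_1\asymp N^{-2}$, $\lambda_{k+1}\le9\lambda_k$ and $cN^{-3/2}\le\psi_i\le2\phi_1(i)$. For $k\le N-2$, define $f_k(i)=\phi_k(i)\sin^22\vartheta_i$. Then

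$$
|f_k|\le\psi,\qquad f_k=\tfrac12\phi_k-\tfrac14\phi_{k+2}-\tfrac14\phi_{k-2}, \tag{1}
$$

where $\phi_{1-j}=-\phi_j$. The three modes in (1) are distinct.

### 2.2 Problem Formulation

We use the vehicle model of [1], with sampling time $\hat T$ and nominal gains $k_p,k_v$. Let $p_i$ be the position error of follower $i$ relative to its desired position, and let $w_i$ be $\hat T$ times its velocity error. Put $\kappa=\hat T^2k_p$ and $d=\hat Tk_v$. The controllers use estimates $p+e^p$ and $w+e^w$, so

$$
\begin{aligned}
p(t+1)&=p(t)+w(t),\\
w(t+1)&=w(t)-\kappa H\big(p(t)+e^p(t)\big)-D(t)y(t),\\
y(t)&=H\big(w(t)+e^w(t)\big).
\end{aligned}\tag{2}
$$

Here $D(t)=\operatorname{diag}(d_i(t))$ equals $dI$ at safe steps. At attacked steps, each $d_i(t)$ is arbitrary in $[a,b]$. Consensus means $(p,w)\to0$.

With no estimation errors and a common gain $g$, the mode with eigenvalue $\lambda$ has matrix

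$$
A_{\lambda,g}=\begin{bmatrix}1&1\\-\lambda\kappa&1-\lambda g\end{bmatrix}.
$$

It is Schur stable exactly when $\kappa<g<b_*(\lambda):=2/\lambda+\kappa/2$ [1, Lemma 1].

*Assumption 1:* $0<\tfrac32\kappa\le a\le d<b$ and $d<b_*(\Lambda)$.

This implies $\kappa\Lambda<2$. We write $\delta=b-d$.

*Assumption 2:* The triggering rule is deterministic and causal, and $e_i(t)=(e_i^p(t),e_i^w(t))$ is determined before $D(t)$. For a fixed $\beta\in(0,1)$ and fixed initial values $\mu_i(0)\ge0$,

$$
\|e_i(t)\|\le\sigma\big(|y_i(t)|+\mu_i(t)\big),\qquad
0\le\mu_i(t+1)\le\beta\mu_i(t)+\sigma|y_i(t)|. \tag{3}
$$

A vehicle enforces (3) by broadcasting, which resets its error to zero. The test is repeated within a sampling instant until no vehicle violates it. Any predictor may be used between broadcasts. Static rules have $\mu=0$, and $\sigma=0$ describes communication at every step. Dynamic rules of the form in [13], with small thresholds driven by $y_i$, satisfy (3) after taking square roots and rescaling.

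The model differs from [1] in two ways. Our threshold uses only the velocity component of the combined measurement. Also, a modified gain acts at every sampling step, so our attack intervals correspond to the affected intervals of [1].

**Lemma 1.** There are Euclidean norms $|\cdot|_\lambda$ on $\mathbb R^2$, $0<\lambda\le\Lambda$, and a constant $c_0$ with $4c_0\Lambda\le1-\beta$, such that

$$
|(p,w)|_\lambda^2\asymp w^2+\lambda p^2,\qquad |A_{\lambda,d}x|_\lambda\le(1-4c_0\lambda)|x|_\lambda .
$$

For small $\lambda$, the eigenvalues $z,\bar z$ of $A_{\lambda,d}$ are nonreal and satisfy

$$
|z|^2=1-\lambda(d-\kappa),\qquad |z-1|^2=\lambda\kappa,\qquad \arg z\sim\sqrt{\lambda\kappa}\quad(\lambda\to0). \tag{4}
$$

*Proof:* See Appendix A.

Define $X_k=|(\phi_k^Tp,\phi_k^Tw)|_{\lambda_k}$ for $k\ge1$. We treat the trigger variables as one more mode, with $X_0=\|\mu\|$ and $\lambda_0=\Lambda$. Let

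$$
X=(X_k)_{k=0}^N,\qquad E=\sum_{k=0}^N\lambda_kX_k^2,\qquad Y^2=\sum_{k=0}^N\lambda_k^2X_k^2 .
$$

Thus $E\asymp w^THw+\|Hp\|^2+\|\mu\|^2$, and $\lambda_1E\le Y^2\le\Lambda E$.

### 2.3 Attack Model

For integers $\ell,R\ge1$, let $\mathcal S(\ell,R)$ be the set of attacks whose intervals have at most $\ell$ steps and are separated by at least $R$ safe steps. The *recovery time* $R_H(\ell)$ is the least $R$ for which (2), with $\sigma=0$, reaches consensus for every initial state and every attack in $\mathcal S(\ell,R)$.

When $b>b_*(\lambda)$, the unstable eigenvalue of $A_{\lambda,b}$ is $-\rho(\lambda)$, where

$$
\rho(\lambda)=\frac{\lambda b+\sqrt{\lambda^2b^2-4\lambda\kappa}}2-1>1 .
$$

Write $\rho=\rho(\Lambda)$ and $\rho_N=\rho(\lambda_N)$. Unequal, time-varying gains cannot produce a larger growth rate.

**Lemma 2.** Suppose that Assumption 1 holds, $b>b_*(\Lambda)$ and $e=0$. Under any attack, $(\sum_{k\ge1}\lambda_kX_k^2)^{1/2}$ grows by a factor of at most $C\rho^t$ in $t$ steps.

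*Proof:* See Appendix B.

## 3 Event-triggered secure control

We first collect the estimates used in this section. For small $\sigma$, (3) and $\|y\|\le\|Hw\|+\Lambda\|e\|$ give $\|y\|\le CY$ and $\|e\|\le C\sigma Y$. The velocity update in (2) differs from the nominal one by $-H(\kappa e^p+de^w)-(D-dI)y$. Hence, for $0\le k\le N$,

$$
X_k(t+1)\le(1-4c_0\lambda_k)X_k(t)+\lambda_k\varepsilon_k(t)+\omega_k(t). \tag{5}
$$

Here $\varepsilon,\omega\ge0$, $\|\varepsilon\|\le C\sigma Y$ and $\|\omega\|\le C\|y\|$. At safe steps $\omega=0$. By convexity,

$$
\big((1-4c_0\lambda_k)X_k+\lambda_k\varepsilon_k\big)^2\le(1-4c_0\lambda_k)X_k^2+\frac{\lambda_k\varepsilon_k^2}{4c_0}. \tag{6}
$$

For small $\sigma$, the right sides of (6) sum to at most $\|X\|^2$. Therefore

$$
\|X(t+1)\|\le\|X(t)\|+\|\omega(t)\|. \tag{7}
$$

Suppose that steps $s,\dots,t-1$ are safe. Iterate (5) and use $\lambda^j(1-4c_0\lambda)^n\le C(1+n)^{-j}$ for $j=1,2$. This gives

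$$
Y(t)\le\min\Big\{Y(s),\frac{C\|X(s)\|}{1+t-s}\Big\}+C\sigma\sum_{j=s}^{t-1}\frac{Y(j)}{(t-j)^2}. \tag{8}
$$

The last kernel is summable, so for small $\sigma$ induction yields

$$
Y(t)\le2Y(s). \tag{9}
$$

### 3.1 A safe time independent of the platoon size

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $b>b_*(\Lambda)$ and $\sigma\le\sigma_0$. Put $r=\rho+C_1\sigma$. If

$$
R\ge C\lambda_1^{-1}\log(1+\lambda_1r^\ell), \tag{10}
$$

then every attack in $\mathcal S(\ell,R)$ gives $E(t)\le C(\ell)e^{-c\lambda_1t}E(0)$. None of the constants depends on $N$ or on the graph beyond $\Lambda$. In particular, $R\ge Cr^\ell$ guarantees consensus on all these graphs.

*Proof:* We use a clock-dependent Lyapunov function, as in dwell-time analysis [14], with a different weight for each mode. For $m\ge0$ and integers $n\ge0$, set

$$
\pi_m(\lambda)=\frac\lambda{1+m\lambda},\qquad E_m=\sum_{k=0}^N\pi_m(\lambda_k)X_k^2,\qquad m_n=\frac{(1+c_0\lambda_1)^n-1}{\lambda_1}.
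$$

*After an attack.* Let $(m,m')$ be $(m_{n+1},m_n)$ or $(0,0)$. Since $m_{n+1}-m_n=c_0(1+\lambda_1m_n)$, we have $\pi_{m'}(\lambda)\le(1+c_0\lambda)\pi_m(\lambda)$ for $\lambda\ge\lambda_1$. At a safe step, (6) gives

$$
E_{m'}(t+1)\le E_m(t)-3c_0\sum_k\lambda_k\pi_m(\lambda_k)X_k^2+\frac1{2c_0}\sum_k\lambda_k\pi_m(\lambda_k)\varepsilon_k^2 .
$$

The first sum is at least $Y^2/(1+m\Lambda)$. The second is at most $\Lambda^2\|\varepsilon\|^2/(1+m\Lambda)$. Thus, for $\sigma$ small independently of $m$,

$$
E_{m'}(t+1)\le E_m(t)-2c_0\sum_k\lambda_k\pi_m(\lambda_k)X_k^2. \tag{11}
$$

Over $n$ safe steps, it follows that

$$
E(t+n)\le E_{m_n}(t). \tag{12}
$$

*Before an attack.* For $m=m'=0$, inequality (11) and $Y^2\ge\lambda_1E$ give

$$
(1+c_0\lambda_1)E(t+1)+c_0Y(t)^2\le E(t). \tag{13}
$$

If the $n$ steps before time $h$ are safe, iterating (13) and using (9) yields

$$
E(h)+\tfrac14m_nY(h)^2\le E(h-n). \tag{14}
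$$

*During an attack.* Let the attack start at $h$ and last $\ell'\le\ell$ steps. Subtract the nominal error-free solution that has the same state at $h$. The difference solves the attacked error-free system, with a velocity input of norm at most $CY(h)+C\sigma Y(t)$. Lemma 2, together with (5) for $k=0$, gives

$$
Y(h+j)\le C\rho^jY(h)+C\sigma\sum_{i<j}\rho^{j-1-i}Y(h+i).
$$

By the discrete Gronwall inequality, $Y(h+j)\le Cr^jY(h)$. This fixes $C_1$.

Put $M=r^\ell$. Summing (5) gives $X_k(h+\ell')\le X_k(h)+\eta_k$ with $\|\eta\|\le CMY(h)$. By Cauchy–Schwarz,

$$
\pi_M(\lambda_k)(X_k+\eta_k)^2\le\lambda_kX_k^2+\eta_k^2/M.
$$

Hence, for some $C_2\ge1$,

$$
E_M(h+\ell')\le E(h)+C_2MY(h)^2. \tag{15}
$$

*Combining the estimates.* Take the least $n\ge\ell$ with $m_n\ge4C_2M$. Since $E_m$ decreases with $m$, (12), (14) and (15) give

$$
E(h+\ell'+n)\le E(h-n).
$$

We have $\lambda_1^{-1}\log(1+\lambda_1M)\ge\Lambda^{-1}\log(1+\Lambda M)\ge c\ell$. Therefore $n\le C\lambda_1^{-1}\log(1+\lambda_1M)$, and (10) with a large enough constant ensures $R\ge4n$.

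Each attack then lies in a window of at most $3n$ steps across which $E$ does not increase. Consecutive windows are separated by at least $2n$ steps on which (13) applies. An incomplete first or last window increases $E$ by a factor of at most $C^\ell$. Since $\lambda_1n$ is bounded in terms of $\ell$, the claimed estimate follows. ∎

### 3.2 The exact order of the recovery time

In this subsection $\sigma=0$. Let $\mathbf A_D$ be the transition matrix of (2), and abbreviate $\mathbf A_{gI}$ to $\mathbf A_g$. Put $\mathbf B=[0\;\;I]^T$ and $\mathbf C=[0\;\;H]$. Then

$$
G_g(t):=\mathbf C\mathbf A_g^t\mathbf B=\sum_{k=1}^N\Gamma_g(\lambda_k,t)\phi_k\phi_k^T,
$$

where

$$
\sum_{t\ge0}\Gamma_g(\lambda,t)z^{-t-1}=\frac{\lambda(z-1)}{(z-1)^2+\lambda g(z-1)+\lambda\kappa}. \tag{16}
$$

The next lemma uses the familiar idea that signed convex combinations do not increase a joint spectral radius [15].

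**Lemma 3.** Let $b>b_*(\lambda_N)$, $\ell\ge3$ and $t\ge1$. Suppose that $|f|,|f'|\le\psi$ and

$$
\delta^3\lambda_N^2\rho_N^{\ell-4}\,|f'^TG_d(t)f|>16 .
$$

Then some periodic attack in $\mathcal S(\ell,t)$, with gains in $[d,b]$, has an exponentially growing solution.

*Proof:* By polarization, one of the vectors $\tilde f=(f\pm f')/2$ satisfies

$$
|\tilde f^TG_d(t)\tilde f|\ge\tfrac12|f'^TG_d(t)f|.
$$

Write $\tilde f=S\phi_N$, with $S$ diagonal and $|S_{ii}|\le1$. Put $j=\lfloor(\ell-3)/2\rfloor$ and

$$
\mathbf M=\mathbf A_d^t\,(\delta\mathbf BS\mathbf C)\,\mathbf A_b^j\,(\delta\mathbf B\mathbf C)\,\mathbf A_b^j\,(\delta\mathbf BS\mathbf C).
$$

By cyclic permutation, $\mathbf M$ has the same nonzero eigenvalues as the symmetric matrix $\delta^3G_b(j)SG_d(t)SG_b(j)$. With $s=1+\rho_N$ and $s'=\lambda_N\kappa/s\in(0,1)$, (16) gives

$$
|\Gamma_b(\lambda_N,j)|=\lambda_N\frac{|s(-\rho_N)^j-s'(1-s')^j|}{s-s'}\ge\lambda_N\rho_N^j .
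$$

Evaluating the quadratic form of the symmetric matrix at $\phi_N$ shows that $\operatorname{spr}\mathbf M>8$.

Each bracket in $\mathbf M$ is a difference $\mathbf A_D-\mathbf A_{D'}$ with gains in $[d,b]$. Thus $\mathbf M^q$ is a signed sum of $8^q$ transition matrices. Each consists of $q$ cycles of $2j+3$ attacked steps and $t$ safe steps.

Since $\limsup_q|\operatorname{tr}\mathbf M^q|^{1/q}=\operatorname{spr}\mathbf M>8$, one of these matrices, for some $q$, has trace of modulus greater than $2N$. Its spectral radius exceeds one. Repeating its gain sequence gives the attack. ∎

**Theorem 2.** Consider the BD topology under Assumption 1, with $b>b_*(4)$. For all $N\ge N_0$ and $\ell\ge1$,

$$
R_H(\ell)\asymp N^2\log\Big(1+\frac{\rho^\ell}{N^2}\Big).
$$

In particular, $R_H(\ell)\asymp\rho^\ell$ for every $N\ge\max\{N_0,\rho^{\ell/2}\}$.

*Proof:* The upper bound is Theorem 1. The lower bound is trivial for $\ell\le2$. Let $\ell\ge3$, and suppose that every attack in $\mathcal S(\ell,R)$ is tolerated.

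Fix a small constant $\lambda_*$ and take $k$ with $\lambda_k\le\lambda_*$. For large $N$ this forces $k\le N-2$. With $z$ as in (4),

$$
\Gamma_d(\lambda_k,t)=\lambda_k\frac{\operatorname{Im}((z-1)z^t)}{\operatorname{Im}z}.
$$

Since $\arg z\asymp\sqrt{\lambda_k}$ is small, some $t\in[R,R+C/\sqrt{\lambda_k}]$ satisfies

$$
|\Gamma_d(\lambda_k,t)|\ge\tfrac12\lambda_k|z|^t\ge c\lambda_ke^{-C\lambda_kR}.
$$

Let $v=G_d(t)f_k$. By (1), $\|v\|\ge|\Gamma_d(\lambda_k,t)|/2$. Because $v$ combines only three modes, $\|v\|_\infty\le C\|v\|/\sqrt N$.

For a small constant $\eta$ and large $N$, the indices with $\sin2\vartheta_i<\eta$ therefore carry at most half of $\|v\|^2$. On the other indices, $\psi_i|v_i|\ge cv_i^2/\|v\|$. Hence $\sum_i\psi_i|v_i|\ge c\|v\|$.

Apply Lemma 3 with $f=f_k$ and $f'_i=\psi_i\operatorname{sign}v_i$. As no destabilizing attack exists,

$$
\lambda_k\rho_N^\ell\le Ce^{C\lambda_kR}. \tag{17}
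$$

If $\lambda_1R\ge1$, take $k=1$ to obtain $\log(1+\lambda_1\rho_N^\ell)\le C\lambda_1R$. Otherwise, take the largest $k$ with $\lambda_k\le\min\{\lambda_*,1/R\}$. Then $\lambda_k\ge c/R$, and (17) gives $R\ge c\rho_N^\ell$. In both cases,

$$
R\ge c\lambda_1^{-1}\log(1+\lambda_1\rho_N^\ell).
$$

Finally, $\rho_N=\rho-O(N^{-2})$. For $\ell\le N^2$ this gives $\rho_N^\ell\asymp\rho^\ell$. For $\ell>N^2$ the logarithm is of order $\ell$ with either base. ∎

*Remark 1:* Unequal gains are essential. If $\sigma=0$ and $D(t)$ is always a multiple of $I$, then $\omega_k\le C\lambda_kX_k$ in (5). Each mode grows by at most $e^{C\lambda_k}$ at attacked steps and contracts by $e^{-4c_0\lambda_k}$ at safe steps. For those attacks, $R\ge C\ell$ suffices for every $N$.

### 3.3 Necessity under static and dynamic triggering

Triggering makes the closed loop nonlinear, and its errors might work against the attacker. The next theorem covers this possibility.

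**Theorem 3.** Consider the BD topology under Assumption 1, with $b>b_*(4)$, $\sigma\le\sigma_0$ and $N\ge N_0$. Suppose that

$$
N^2\le c(\rho-C\sigma)^\ell .
$$

For every rule satisfying Assumption 2, some initial state and some attack in $\mathcal S(\ell,N^2)$ give unbounded errors. Hence, for large $\ell$, a safe time valid for all $N$ must be at least $c(\rho-C\sigma)^\ell$.

*Proof:* We may decrease $\ell$ to the least value satisfying the hypothesis. Then $\ell=O(\log N)$, so replacing $\rho$ by $\rho_N$ costs at most a factor of two.

Suppose that a safe interval starts at a time relabeled $0$, with

$$
A:=X_1(0)>0,\qquad\|X(0)\|\le KN^{3/2}A. \tag{18}
$$

The constant $K\ge1$ is fixed at the end. The constants $c,C$ below do not depend on it, and $o(\cdot)$ refers to $N\to\infty$ with $K$ fixed. A sufficiently large initial state in the first mode satisfies (18). It suffices to construct one cycle that restores (18) and doubles $A$.

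Put $J=\sum_i\psi_i|y_i|$ and $\nu=\sum_i\psi_i\mu_i$. By (3),

$$
|\phi_N^Te^p|,\ |\phi_N^Te^w|\le\sigma(J+\nu),\qquad \nu(t+1)\le\beta\nu(t)+\sigma J(t). \tag{19}
$$

*Waiting.* Consider the continuation without attacks. Summing (8) gives

$$
\sum_{t\le3N^2}Y(t)\le C\|X(0)\|\log N=o(N^2A).
$$

By (9), $Y(t)=o(A)$ on $[N^2,3N^2]$. For $k\le3$, the accumulated effect of the triggering errors on mode $k$ is at most $C\lambda_k\sum_tY(t)=o(A)$. On this interval, (1) therefore gives

$$
\lambda_1^{-1}f_1^Ty(t)=\sum_{k=1}^3\big(q_kz_k^t+\bar q_k\bar z_k^{\,t}\big)+o(A),
$$

where $z_k,\bar z_k$ are the nominal eigenvalues of mode $k$. Lemma 1 and (4) give $|q_1|\ge cA$ and $|z_1|^{2N^2}\ge c$.

Let $n=\lfloor N/(3\sqrt\kappa)\rfloor$. The six numbers $z_k^n,\bar z_k^{\,n}$ converge to the distinct points $e^{\pm\mathrm i(2k-1)\pi/6}$. Their Vandermonde matrix thus has a bounded inverse. At one of the times $t_*=2N^2+jn$, $0\le j\le5$, we obtain

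$$
J(t_*)\ge|f_1^Ty(t_*)|\ge c\lambda_1A .
$$

Put $\beta_1=(1+\beta)/2$, and let $h$ maximize $\beta_1^{-t}J(t)$ over $0\le t\le t_*$. Then $J(h)\ge\beta_1^{h-t_*}J(t_*)\ge c\lambda_1A$. By (7), $J(h)\le CKN^{3/2}A$. Hence $t_*-h=O(\log N)$, and $h\ge N^2$ for large $N$.

The choice of $h$ and (19) also give

$$
\nu(h)\le\beta^h\nu(0)+C\sigma J(h)\le\delta J(h)/2 .
$$

The attack starts at $h$.

*Amplifying.* Put $s'=\lambda_N\kappa/(1+\rho_N)$ and $\xi=\phi_N^T(w+s'p)$. From (2),

$$
\xi(t+1)=-\rho_N\xi(t)+\phi_N^T(bI-D)y-\lambda_N\phi_N^T(\kappa e^p+be^w).
$$

As the gains range over $[d,b]$, the middle term ranges over an interval of length $\delta J$ that contains zero. Let $Z=\max\{\rho_N|\xi|,\delta J/2\}$. If $\nu(t)\le Z(t)$, the attacker can obtain $|\xi(t+1)|\ge(1-C\sigma)Z(t)$. For small $\sigma$ it follows that

$$
Z(t+1)\ge(\rho_N-C\sigma)Z(t),\qquad\nu(t+1)\le Z(t)\le Z(t+1). \tag{20}
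$$

This choice can therefore be repeated from time $h$ onward.

Let $t_1=h+\ell-2$. By (19) and the definition of $y$, we have $|\phi_N^Tw|\le C(J+\sigma\nu)$ at both $t_1$ and $t_1+1$. The velocity equation in (2) then bounds $|\phi_N^Tp(t_1)|$, because $|\phi_N^TDy|\le bJ$. Consequently,

$$
Z(t_1)\le C\big(J(t_1)+J(t_1+1)\big)+C\sigma Z(t_1).
$$

Choose $t_2\in\{t_1,t_1+1\}$ with the larger value of $J$. Then $J(t_2)\ge cZ(t_1)$, and the geometric growth in (20) gives

$$
J(t_2)\ge c(\rho_N-C\sigma)^\ell\lambda_1A,\qquad\sum_{t=h}^{t_2}J(t)\le CJ(t_2).
$$

*Storing.* At $t_2$, the attacker instead maximizes $|\phi_1^Tw(t_2+1)|$, and then stops. The attack has lasted at most $\ell$ steps. The attainable values of $\phi_1^Tw(t_2+1)$ include an interval of length $\delta\sum_i\phi_1(i)|y_i|\ge\delta J(t_2)/2$. Thus

$$
A':=X_1(t_2+1)\ge cJ(t_2)\ge2A,
$$

provided that the constant $c$ in the hypothesis is small enough.

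Since $\|y\|\le CN^{3/2}J$, (7) gives

$$
\|X(t_2+1)\|\le KN^{3/2}A+C_3N^{3/2}A'.
$$

Taking $K=\max\{1,2C_3\}$ restores (18), with $A'$ in place of $A$. ∎

## 4 Attack mitigation

### 4.1 Changing the topology

Let $\Xi(s,t)$ be the number of attacked steps in $[s,t)$, and let $F(s,t)$ be the number of attacks launched there. The constraints of [1, 4] are

$$
\Xi(s,t)\le\zeta_0+\tau_0(t-s),\qquad F(s,t)\le F_0+f_0(t-s). \tag{21}
$$

Call the duty cycle $\tau_0$ *tolerable* if, for some $f_0>0$, consensus holds under (21) for all finite $\zeta_0,F_0$ and all initial states. Let $\tau^*$ be the supremum of the tolerable duty cycles. The next theorem applies to the topology in use after a switch.

**Theorem 4.** Let Assumptions 1 and 2 hold.

(i) If $b<b_*(\Lambda)$ and $\sigma\le\sigma_0$, then $E(t)\le Ce^{-c\lambda_1t}E(0)$ under every attack, with no constraint on duration or frequency. One may take $\Lambda=\lambda_N$.

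(ii) If $b>b_*(\lambda_N)$, $\sigma=0$, $N\ge2$ and the follower graph is connected, then

$$
\tau^*=\frac\alpha{\alpha+\gamma},\qquad\alpha=-\log\operatorname{spr}\mathbf A_d,\qquad\gamma=\log\rho_N .
$$

*Proof:* (i) First let $e=0$, and put $v=(D-aI)Hw$. Appendix B constructs a quadratic form $V\asymp\sum_{k\ge1}\lambda_kX_k^2$ whose one-step increment satisfies $\Delta V\le-c\|v\|^2$.

Let $V_a$ be the sum $\sum_{k\ge1}\lambda_kX_k^2$ computed with the norms of Lemma 1 for the gain $a$. The convexity argument of (6) gives

$$
\Delta V_a\le-c\sum_{k\ge1}\lambda_k^2X_k^2+C\|v\|^2 .
$$

For a small constant $\eta$, set $W=V+\eta V_a+X_0^2\asymp E$. Triggering errors add a vector of norm at most $C\sigma Y$ to $w(t+1)$, which changes $W(t+1)$ by at most $C\sigma Y^2$. Also, $\Delta X_0^2\le-(1-\beta)X_0^2+C\sigma^2Y^2$. Thus $\Delta W\le-cY^2\le-c\lambda_1W$ for small $\sigma$.

(ii) Sufficiency is the argument of [7]. Lemma 2 with $\Lambda=\lambda_N$ bounds the transition matrix over $[0,t)$ by

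$$
C_{H,\eta}^{F(0,t)+1}\exp\big(\gamma\,\Xi(0,t)-(\alpha-\eta)(t-\Xi(0,t))\big)
$$

for every $\eta>0$. This tends to zero if $\tau_0<\alpha/(\alpha+\gamma)$ and $\eta,f_0$ are small.

For necessity, note that the characteristic polynomial of $A_{\lambda,d}$ is affine in $\lambda$. The real monic quadratics with both roots in a given disc centered at zero form a convex set. Hence $\operatorname{spr}\mathbf A_d$ is attained at $\lambda_1$ or $\lambda_N$. It is nonzero, since $\lambda_1<\lambda_N$ and $\det A_{\lambda,d}$ vanishes for at most one $\lambda$.

Choose $i$ with $\phi_N(i)\ne0$. Connectedness gives $\phi_1(i)\ne0$. The fractions (16) with $g=d$ have no cancellations, and distinct values of $\lambda$ give disjoint poles. Therefore

$$
\limsup_t|G_d(t)_{ii}|^{1/t}=e^{-\alpha}.
$$

Apply Lemma 3 with $f=f'$ equal to $\psi_i$ at $i$ and zero elsewhere. For any $\eta>0$ and infinitely many $t$, it gives a destabilizing attack in $\mathcal S(\lceil(\alpha+\eta)t/\gamma\rceil,t)$. Given $\tau_0>\alpha/(\alpha+\gamma)$ and $f_0>0$, these attacks satisfy (21) for small $\eta$ and large $t$. ∎

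*Remark 2:* With $n_L$ leader links, the constant test vector gives $\lambda_1\le n_L/N$. By (4), case (ii) then gives $\tau^*=O(n_L/(N\gamma))$ when $n_L/N$ is small. With few leader links, a switch that leaves $\gamma$ bounded away from zero cannot give a duty cycle independent of $N$.

### 4.2 Changing the controller

We now drop Assumptions 1 and 2 and consider identical linear vehicles indexed by $\mathbb Z$. Let $z$ and $\zeta$ be the time and vehicle shifts. The closed loop, including controller states, is

$$
x(t+1)=\mathcal A(\zeta)x(t)+\mathcal B(\zeta)v(t),\qquad y(t)=\mathcal C(\zeta)x(t). \tag{22}
$$

The matrices are real Laurent polynomials in $\zeta$, so interactions have finite range. The signals $v_i,y_i$ are scalar. The attacker sets $v_i(t)=\delta_i(t)y_i(t)$, with $\delta_i(t)\in\{0,\delta\}$ for a fixed $\delta\ne0$, and $\delta_i(t)=0$ at safe steps.

*Assumption 3:* System (22) realizes

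$$
p=P(z)u,\qquad u=-\frac{K_1(z,\zeta)}{K_2(z)}p+v,\qquad y=M_1(z)M_2(\zeta)p .
$$

All five functions are nonzero and rational, $K_2$ is a polynomial, and $K_1$ is analytic at $(1,1)$. Moreover:

- (a) $P$ has a pole at $1$, and $\Phi:=K_2/P+K_1$ satisfies $\Phi(\cdot,1)\not\equiv0$.
- (b) $K_1(1,1)=0$ and $K_1(1,\cdot)\not\equiv0$.
- (c) $\operatorname{spr}\mathcal A\le1$ on $|\zeta|=1$, while $\operatorname{spr}(\mathcal A+\delta\mathcal B\mathcal C)>1$ somewhere on that circle.

Condition (a) says that the vehicle contains an integrator and the loop is well posed. Condition (b) says that the controller reacts to spacings but not to a common displacement. Condition (c) says that the permanent attack is destabilizing.

The assumption allows actuator lag, delays, asymmetry, integral action, time headway and communicated accelerations. The attacked signal may be a relative velocity, an inter-vehicle distance or a neighbor's acceleration. Signals not of the product form $M_1M_2p$ are not covered.

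**Theorem 5.** Let Assumption 3 hold. There are constants, depending only on (22) and $\delta$, with the following property. For every large $R$ and every $n\ge1$, there is an attack in $\mathcal S(\lceil C\log R\rceil,R)$ under which a unit input pulse at one vehicle produces

$$
|y_i(t)|\ge c\,2^n\quad\text{for some }i\text{ and some }t\le CnR .
$$

Consequently, a finite-range platoon of $N$ vehicles that agrees with (22) except within a fixed distance of its ends has worst-case amplification at least $c\,2^{cN/R}$ for large $N$. For any $\tau_0,f_0>0$, this occurs with $R$ fixed and with attacks satisfying (21), where $\zeta_0,F_0$ are independent of $N$.

*Proof:* *A slow pole.* Write

$$
\mathcal C(zI-\mathcal A)^{-1}\mathcal B=\frac{M_1M_2K_2}\Phi=\frac U\chi ,
$$

where $U,\chi\in\mathbb C[\zeta,\zeta^{-1}][z]$ are coprime and $\chi$ is monic in $z$, of degree $m$.

Since $\Phi(1,1)=0$, (a) and Hurwitz's theorem give zeros $z(\zeta)\to1$ of $\Phi(\cdot,\zeta)$ as $\zeta\to1$. By (b), $z(\zeta)\ne1$ for $\zeta\ne1$ near $1$. At these points $M_1M_2K_2$ is finite and nonzero, so $\chi(z(\zeta),\zeta)=0$. Hence $\chi(1,1)=0$.

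*Polynomial loss during a safe interval.* Bézout's identity over $\mathbb C(\zeta)$, after clearing denominators, gives

$$
S_1U+S_2\chi=\varrho(\zeta),
$$

with $S_1,S_2\in\mathbb C[\zeta,\zeta^{-1}][z]$ and a nonzero Laurent polynomial $\varrho$.

Take $\zeta=\exp(\mathrm iR^{-m})$. Then $|\varrho(\zeta)|\ge cR^{-C}$ and $|\chi(1,\zeta)|\le CR^{-m}$. Some root $z_0$ of $\chi(\cdot,\zeta)$ therefore satisfies $|z_0-1|\le C/R$.

The polynomial $Q(z)=S_1\chi/(z-z_0)=\sum_jQ_jz^j$ has bounded degree and bounded coefficients. The function $QU/\chi$ differs from $\varrho(\zeta)/(z-z_0)$ by a polynomial in $z$. Comparing coefficients of $z^{-R-1}$ gives

$$
\sum_jQ_j\,(\mathcal C\mathcal A^{R+j}\mathcal B)(\zeta)=\varrho(\zeta)z_0^R .
$$

The right side has modulus at least $cR^{-C}$. The Laurent polynomial $\mathcal C\mathcal A^t\mathcal B$ has $O(t+1)$ terms. For some $t\in[R,R+C]$, it thus has a coefficient of modulus at least $cR^{-C}$.

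*Exponential gain during an attack.* By (c), at some $|\zeta|=1$ the attacked matrix has an eigenvalue outside the unit disc that is not an eigenvalue of $\mathcal A$. By the determinant lemma, it is a zero of $1-\delta U/\chi$. It is therefore a pole of the attacked transfer function $(U/\chi)/(1-\delta U/\chi)$. Counting terms again, the coefficients of $\mathcal C(\mathcal A+\delta\mathcal B\mathcal C)^t\mathcal B$ are unbounded in $t$.

*Concatenation.* A *segment* consists of a unit pulse at one vehicle and time, an output at some vehicle and a later time, and attack values at the times strictly between. Define its gain as $|\delta|/2$ times the modulus of the output.

Translate two segments so that the first ends at the vehicle $j$ and time $s$ where the second begins. The overall response is affine in $\delta_j(s)$, with slope equal to the product of the two responses. One of the choices $\delta_j(s)\in\{0,\delta\}$ thus gives a segment whose gain is at least the product of the two gains.

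We have found a fully attacked segment of fixed length with gain at least $2$. We have also found a segment with between $R$ and $R+C$ intermediate steps, all safe, and gain at least $cR^{-C}$. Concatenating $O(\log R)$ copies of the former with one of the latter gives gain at least $2$. Repeating this $n$ times proves the first claim.

A pulse at the middle vehicle cannot reach the ends in fewer than $cN$ steps. We may therefore take $n=\lfloor cN/R\rfloor$ in the finite platoon. Finally, these attacks have duty cycle $O(\log R/R)$ and frequency at most $1/R$. ∎

## 5 Numerical examples

The following values are evaluations of the formulas above. We use the data of [1]: $\hat T=0.2$, $k_p=0.1259$, and attacked velocity gains up to $3.25$. Thus $\kappa=0.005036$ and $b=0.65$.

*Example 1:* For the BD platoon of [1], $N=6$, $k_v=2.5252$ and $\lambda_N\approx3.771$. Then $\alpha\approx0.0101$ and $\gamma\approx0.367$. Without triggering errors, Theorem 4(ii) gives $\tau^*\approx0.027$. This is well below the value $0.1864$ computed in [1] for its static scheme.

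The switched topology of [1] has $\lambda_N\approx2.618$. By Theorem 4(i), for sufficiently small $\sigma$ it tolerates all unequal, time-varying velocity gains in $[0.038,3.83]$.

*Example 2:* Take $k_v=2.4$, which stabilizes BD platoons of every length. Then $\rho\approx1.592$ and $\rho^5\approx10.2$. By Theorem 2, sufficiently long platoons need a recovery time of order $10.2^{\,T}$ between attacks lasting $T$ seconds.

## 6 Conclusion

For the linear, unsaturated BD platoon under destabilizing vehicle-wise attacks on the velocity gain, a safe time independent of platoon size exists and must be exponential in the attack length. Its base is explicit, and triggers satisfying (3) change it by at most $O(\sigma)$. Under Assumptions 1 and 2 with small $\sigma$, topology switching removes all timing constraints once it brings the attacked gains below the Schur bound. For the linear controllers of Assumption 3, no positive bounds on average duration and frequency prevent exponential string instability.

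## 7 Appendix

### A. Proof of Lemma 1

For $\lambda\le\kappa/d^2$, use

$$
|(p,w)|_\lambda^2=w^2+\lambda d\,pw+\lambda\kappa p^2 .
$$

The cross term has modulus at most $(w^2+\lambda\kappa p^2)/2$. The form equals $-\det[x,A_{\lambda,d}x]$, so one step multiplies it by $\det A_{\lambda,d}=1-\lambda(d-\kappa)$.

On the remaining compact range of $\lambda$, use the solution of $\Pi-A_{\lambda,d}^T\Pi A_{\lambda,d}=I$. It is positive definite and continuous in $\lambda$. Taking $c_0$ small enough gives both bounds. The relations (4) follow from the characteristic polynomial $(z-1)^2+\lambda d(z-1)+\lambda\kappa$. ∎

### B. Proof of Lemma 2

We give an explicit certificate for the rate-weighted circle criterion (compare [16]). Let $\rho\ge1$ be any number such that $s=1+\rho$ satisfies

$$
\lambda b\le s+\lambda\kappa/s\qquad(0<\lambda\le\Lambda). \tag{23}
$$

This holds for $\rho=\rho(\Lambda)$ if $b>b_*(\Lambda)$, and for $\rho=1$ if $b<b_*(\Lambda)$.

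Put $s'=\lambda\kappa/s$ and $\theta=1-s'\ge1-\Lambda\kappa/2>0$. Consider one mode, $p^+=p+w$ and $w^+=w-\lambda\kappa p-u$, and define

$$
Q_\lambda=(w+\lambda\kappa p)^2+\lambda\kappa\rho\theta\,p^2\asymp w^2+\lambda p^2 .
$$

With $n=(s+s')w-u$, expansion gives

$$
Q_\lambda^+-\rho^2Q_\lambda=n^2-2\rho\theta\,nw-\rho s'(\rho-\theta)(w+sp)^2 .
$$

The last term is nonpositive.

Let $L=s+s'-\lambda a$ and $L'=\lambda(b-a)$. By (23), $0<L'\le L$. Since $\lambda a\ge\tfrac32ss'$,

$$
2\rho\theta-L\ge(\rho-1)(1-s'/2)\ge0 .
$$

With $v=u-\lambda aw=Lw-n$, it follows that

$$
\frac{L'}{2\rho\theta}\big(Q_\lambda^+-\rho^2Q_\lambda\big)\le\frac{L'}L(n^2-Lnw)=v^2-L'vw-\Big(1-\frac{L'}L\Big)v^2 .
$$

Apply this to every mode, with $u=\phi_k^TDHw$. Define

$$
V=\sum_{k\ge1}\frac{L'_k}{2\rho\theta_k}Q_{\lambda_k}\asymp\sum_{k\ge1}\lambda_kX_k^2 .
$$

The numbers $v_k$ are the modal coordinates of $(D-aI)Hw$. Hence

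$$
\sum_k\big(v_k^2-L'_kv_k\,\phi_k^Tw\big)=\sum_i(d_i-a)(d_i-b)(Hw)_i^2\le0 .
$$

Therefore $V^+\le\rho^2V$, which proves Lemma 2.

If $b<b_*(\Lambda)$ and $\rho=1$, then $L\le3$ and $L-L'\ge2-\Lambda(b-\kappa/2)>0$. The same inequality gives $\Delta V\le-c\|(D-aI)Hw\|^2$, as used in Theorem 4(i). ∎
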